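# A Lossless Latent-to-Observed Transformation for Parameter Identification in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the identification theory for linear structural equation models (SEMs) assumes an acyclic path diagram in which every variable is observed. The latent-to-observed (L2O) transformation makes this theory available to latent variable models by substituting scaling indicators for latent variables. We ask how much the transformation loses and whether any loss is necessary. First, we give models with correlated errors in which all $N$ path coefficients are identified, yet L2O followed by any sound criterion for acyclic mixed graphs identifies at most $N^{\varepsilon}$ of them, whichever pure indicators set the scales. It is NP-hard to tell these models apart from models in which a good choice of indicators lets instrumental sets identify every coefficient. Second, we construct a transformation that loses nothing. It applies to every linear SEM on $n$ variables whose only constraints are zeros and scale-setting coefficients, with arbitrary latent structure, correlated errors and feedback loops. The result is an acyclic mixed graph on $11n$ observed variables with one designated arrow per free coefficient. For almost all parameters of this graph, the values of these arrows that are compatible with the covariance matrix are those of the original model, up to a known affine change of each coordinate. Generic, finite and rational identifiability are preserved in both directions.

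## 1 INTRODUCTION

Researchers in the social and health sciences often model causal relations between quantities that they cannot measure directly. A latent variable structural equation model (LVSEM) links such quantities to each other and to their indicators. Before estimating a path coefficient, one must know whether the covariances of the observed variables determine it.

This question is best understood for acyclic directed mixed graphs (ADMGs), where all variables are observed and confounding appears only as correlation between errors. Sufficient criteria include instrumental sets (Brito and Pearl, 2002), half-treks (Foygel et al., 2012), auxiliary variables (Chen et al., 2017) and instrumental cutsets (Kumor et al., 2019). There are also general algebraic methods (García-Puente et al., 2010; Dörfler et al., 2024; Hollering et al., 2026).

One way to handle latent variables is to develop separate sufficient criteria (Barber et al., 2022; Dong et al., 2024; Sturma and Drton, 2025; Hochsprung et al., 2026). Another is to transform the model. The usual transformations, however, change the problem. Latent projection merges identifiable and non-identifiable models (Dong et al., 2024). Making all latent variables independent sources also alters identifiability (Sturma and Drton, 2025).

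Ankan et al. (2023) proposed a graphical version of Bollen's (1996) latent-to-observed (L2O) transformation, which moves a coefficient of interest onto an arrow between observed variables. They proved that L2O followed by instrumental sets equals the model-implied instrumental variable (MIIV) approach. They also suggested combining L2O with stronger ADMG criteria.

This paper examines how far that program can go. Our results are as follows.

- We show that no ADMG criterion can recover what L2O discards. On identified models with correlated errors, L2O can lose almost all coefficients under every choice of pure scaling indicators. It is NP-hard to distinguish this case from one in which some choice loses none (Section 3).
- We define a different transformation. It turns an SEM on $n$ variables, constrained only by zeros and scale setting, into an ADMG on $11n$ variables. It handles all equations at once, permits feedback loops, and needs no pure indicators (Section 4).
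- We prove that the new transformation preserves the set of coefficient values compatible with the covariances, and with it generic, finite and rational identifiability (Section 5).

The influence of scaling indicators on estimation is discussed by Bollen et al. (2024), and Kumor et al. (2019) prove hardness of certain instrument searches in a fixed ADMG. In our lower bound, the difficulty lies in choosing which ADMG to search.

The construction closest to our transformation is that of Dörfler et al. (2024), who encode quadratic equations in the missing bi-directed arrows of an ADMG. Their encoding uses specially chosen covariance matrices, so it does not address generic identifiability. Ours must work at almost every parameter value. For this we adapt an idea from cryptography: suitably randomized factors of a matrix product reveal the product and nothing else (Kilian, 1988; Ishai and Kushilevitz, 2000).

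## 2 BACKGROUND

This section fixes our notation and the notions of identification that we use.

### 2.1 Basic Terminology

A *mixed graph* has directed arrows $i\to j$ and bi-directed arrows $i\leftrightarrow j$ between distinct nodes. A pair of nodes may carry both kinds. Nodes joined by a bi-directed arrow are *spouses*. An *ADMG* is a mixed graph without directed cycles.

We write $M[I,J]$ for a submatrix and $D_c$ for the diagonal matrix with diagonal $c$.

### 2.2 Structural Equation Models

Let $\mathcal G$ be a mixed graph on $\{1,\dots,n\}$, possibly with directed cycles. The nodes in a set $O$ are observed and the others are latent. The model is
$$X=B^{T}X+\epsilon,\qquad \operatorname{Cov}(\epsilon)=\Phi .$$
Here $B[i,j]=\beta_{ij}$ vanishes unless $i\to j$, and $A=I-B$ is invertible. The matrix $\Phi$ is positive definite, and its off-diagonal entries vanish except between spouses.

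To set its scale, each latent variable may have one outgoing arrow whose coefficient is *fixed* to 1. The fixed arrows must not form a directed cycle. All other directed arrows are *free*, and there are no further constraints.

We write $\Theta$ for the set of parameters $\theta=(B,\Phi)$. The full and the observed covariance matrices are
$$\Sigma(\theta)=A^{-T}\Phi A^{-1},\qquad \Gamma(\theta)=\Sigma(\theta)[O,O].$$
When we speak of an ADMG as a model, all its nodes are observed and all its arrows are free.

### 2.3 Identification

The *fiber* of a matrix $\Gamma$ is the set of all $\theta\in\Theta$ with $\Gamma(\theta)=\Gamma$. The *identified set* of a coefficient, or of a vector of coefficients, is the set of values it takes on the fiber. A coefficient is

- *generically identified* if its identified set at $\Gamma(\theta)$ is a single point for almost all $\theta$;
- *finitely identified* if this set is finite for almost all $\theta$;
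- *rationally identified* if, for almost all $\theta$, it equals a fixed rational function over $\mathbb Q$ of the entries of $\Gamma(\theta)$.

## 3 LIMITS OF THE GRAPHICAL L2O TRANSFORMATION

Call an indicator *pure* if it has one latent parent, no other parents and no children. Its error may be correlated with other errors.

We need the transformation of Ankan et al. (2023) in the following case. Let $y$ be observed, and let $l_i$, $i\in S$, be latent parents of $y$ with pure scaling indicators $s_i$. For each $i\in S$, L2O deletes $l_i\to y$ and adds $s_i\to y$ and $\epsilon_{s_i}\to y$. It is *full* if $S$ indexes all latent parents of $y$, and *partial* otherwise. The arrow $s_i\to y$ now carries the coefficient of $l_i\to y$.

The *L2O graph* is the latent projection of the result. It is the ADMG on the observed variables with the following arrows.

- There is an arrow $a\to b$ if some directed path from $a$ to $b$ has no observed inner node.
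- There is an arrow $a\leftrightarrow b$ if some collider-free path with arrowheads at $a$ and $b$ has no observed inner node.

A sound ADMG criterion can succeed only on arrows that are generically identified in this graph.

**Theorem 1.** *Fix $\varepsilon>0$. There is a family of acyclic LVSEMs with correlated errors that has the following properties. Every latent variable has two pure indicators, one of which is chosen to set its scale. Under every choice, all $N$ free coefficients are rationally identified. Both cases below occur for arbitrarily large $N$, and it is NP-hard to distinguish them.*

1. *For some choice, full L2O and instrumental sets identify all $N$ coefficients.*
2. *For every choice, all but at most $N^{\varepsilon}$ coefficients fail to be finitely identified in every full or partial L2O graph that carries them.*

The proof, a reduction from maximum cut, is in Appendix A.1. Its mechanism is simple. L2O substitutes one indicator for a latent variable throughout an equation, whereas different instruments may need different indicators.

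## 4 LOSSLESS L2O TRANSFORMATION

Theorem 1 shows that stronger criteria alone cannot complete the L2O approach. We now change the transformation.

### 4.1 The Transformed Graph

**Definition 1 (Lossless L2O transformation).** The ADMG $\mathcal G^*$ has two kinds of nodes.

- The $3n$ *core* nodes form groups $F=\{f_i\}$, $E=\{e_i\}$ and $H=\{h_i\}$ of size $n$.
- The $8n$ *probe* nodes form groups $P_1,P_2,Q_1,Q_2$, $W=\{w_i\}$ and $Z=\{z_i\}$ of size $n$, and a group $R$ of size $2n$.

Write $W_O=\{w_i: i\in O\}$. The arrows are as follows.

1. **Directed arrows.** Order the core with $F$ first, then $E$, then $H$. Every core node points to all later core nodes and to all probes. For each free arrow $i\to j$ of $\mathcal G$, there is an arrow $w_i\to z_j$, whose coefficient we call $\lambda_{ij}$.
2. **Spouses within the core.** We have $e_i\leftrightarrow e_j$ when $i\leftrightarrow j$ in $\mathcal G$, and $h_i\leftrightarrow f_j$ when $i=j$ or $i\to j$ in $\mathcal G$. In addition, $e_j\leftrightarrow f_j$ for all $j$, and $h_i\leftrightarrow h_j$ for all $i\ne j$.
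3. **Core spouses of probes.** These are given by the table.

   | Probe | in $P_1\cup P_2$ | in $Q_1\cup Q_2$ | in $R$ | $w_i$ | $z_j$ |
   |---|---|---|---|---|---|
   | Core spouses | $E$ | $H$ | $E\cup H$ | $h_i$ | $E\cup\{f_j\}$ |

4. **Spouses among probes.** Any two probes are spouses, except for the *exposed pairs*, which are those in
$$P_1\times P_2,\qquad Q_1\times Q_2,\qquad Q_k\times(P_k\cup W_O)\ \ (k=1,2),\qquad R\times(P_1\cup W\cup Z).$$

The graph can be built in time $O(n^2)$. Its number of nodes is optimal up to a constant factor among transformations that give each coefficient its own arrow, since there can be order $n^2$ coefficients.

Informally, the error covariances of the core store $A$ and $\Phi$, and the arrows leaving core nodes conceal them. They can be seen only through the exposed pairs. The pairs not involving $R$ reveal $\Gamma$. The nodes of $R$ act like instruments for the equations of $Z$, with a bias that ties $\lambda_{ij}$ to $\beta_{ij}$.

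### 4.2 Reading the Transformed Covariance Matrix

Let $\Sigma^*$ be a positive definite matrix indexed by the nodes of $\mathcal G^*$. Let $T$ be *minus* the partial covariance matrix of the probes given the core. Define $n\times n$ matrices $Y_0$ and $Y$ by
$$\begin{pmatrix}Y_0\\ Y\end{pmatrix}=T[R,P_1\cup W]^{-1}\,T[R,Z].\tag{1}$$
With $V_k=T[Q_k,P_k]^{-1}T[Q_k,W_O]$, put
$$\widehat\Gamma=V_1^T\Big(T[P_1,P_2]-T[P_1,Q_1]\,T[Q_2,Q_1]^{-1}\,T[Q_2,P_2]\Big)V_2 .\tag{2}$$

**Definition 2 (Regularity).** The matrix $\Sigma^*$ is *regular* if all the inverses above exist, $Y_{jj}\neq0$ for all $j$, and $Y_{ij}\ne0$ for all fixed arrows $i\to j$. A parameter $\xi$ of $\mathcal G^*$ is regular if its covariance matrix $\Sigma^*(\xi)$ is regular.

For regular $\Sigma^*$ we define nonzero scale factors $\kappa_i$. If no fixed arrow leaves $i$, then $\kappa_i=1$. In particular, $\kappa_i=1$ for observed $i$. If $i\to j$ is fixed, then
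$$\kappa_i=-\kappa_jY_{ij}/Y_{jj}.\tag{3}$$
This recursion is well defined because the fixed arrows form no directed cycle.

## 5 IDENTIFICATION IN LVSEMS IS EQUIVALENT TO IDENTIFICATION IN ADMGS

We can now state the sense in which nothing is lost. Throughout, $\mathcal G$ is any model of Section 2.2.

**Theorem 2.** *The regular parameters of $\mathcal G^*$ form an open set of full measure. There is a rational map $\pi$, defined on this whole set, that maps it onto $\Theta$. The following hold.*

1. *For every regular $\xi$, we have $\Gamma(\pi(\xi))=\widehat\Gamma$. For every free arrow $i\to j$,*
$$\lambda_{ij}(\xi)=Y_{ij}+\frac{\kappa_iY_{jj}}{\kappa_j}\,\beta_{ij}(\pi(\xi)).\tag{4}$$
   *Here $\widehat\Gamma$, $Y$ and $\kappa$ are computed from $\Sigma^*(\xi)$.*
2. *For every regular $\xi$, the map $\pi$ sends the fiber of $\Sigma^*(\xi)$ onto the fiber of $\Gamma(\pi(\xi))$.*
3. *From any positive definite matrix $\Gamma$ indexed by $O$, one can write down a regular $\Sigma^*$ such that the identified set of the vector $(\lambda_{ij})$ at $\Sigma^*$ equals the identified set of the free coefficients $(\beta_{ij})$ at $\Gamma$.*

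The intercept and the nonzero slope in (4) depend only on $\Sigma^*$. Thus the two joint identified sets differ by an invertible affine change of each coordinate. The fibers in the theorem are real and respect positive definiteness, so bounds on unidentified coefficients are preserved too. Since $\pi$ is onto, the statement covers every parameter of $\mathcal G$, including non-generic ones.

**Theorem 3.** *A free coefficient $\beta_{ij}$ is generically, finitely or rationally identified in $\mathcal G$ if and only if $\lambda_{ij}$ has the same property in $\mathcal G^*$.*

Consequently, suppose that one of these properties can be decided in time $t(m)$ for an arrow of an ADMG on $m$ nodes. Then it can be decided in time $t(11n)+O(n^2)$ for a coefficient of any model in Section 2.2. Both theorems are proved in Appendix A.

## 6 EXAMPLES

We give two small models in which the two transformations behave differently.

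### 6.1 Coefficients Lost Under Every Scaling

Let $l_1\leftrightarrow l_2$ be latent, and let $u_i^0,u_i^1$ be pure indicators of $l_i$. The outcome $y=\beta_1l_1+\beta_2l_2+\epsilon_y$ is a spouse of all four indicators. Two observed variables $v_0,v_1$ are spouses of both latent variables, and $v_b$ is also a spouse of $u_1^b$.

Scaling $l_1$ by $u_1^b$ invalidates the instrument $v_b$. This leaves one instrument for two coefficients, and neither is identified in the L2O graph.

Both are identified in the original model. Scale by $u_1^0$ and $u_2^0$. The loading of $u_1^1$ is $\mu=\Gamma[u_1^1,u_2^0]/\Gamma[u_1^0,u_2^0]$, and the coefficients solve the generically nonsingular system
$$\begin{aligned}
\Gamma[v_0,y]&=\beta_1\,\Gamma[v_0,u_1^1]/\mu+\beta_2\,\Gamma[v_0,u_2^0],\\
\Gamma[v_1,y]&=\beta_1\,\Gamma[v_1,u_1^0]+\beta_2\,\Gamma[v_1,u_2^0].
\end{aligned}$$
By Theorem 3, the corresponding arrows of $\mathcal G^*$ are rationally identified.

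### 6.2 Bounds on an Unidentified Coefficient

Let $y_1=l+\epsilon_1$ and $y_2=\beta l+\epsilon_2$, with uncorrelated errors. If $\Gamma_{12}>0$, positivity of the error variances gives the classical identified set (Frisch, 1934)
$$\Gamma_{12}/\Gamma_{11}<\beta<\Gamma_{22}/\Gamma_{12}.$$
The inequalities are reversed if $\Gamma_{12}<0$.

The L2O graph consists of $y_1\to y_2$ and $y_1\leftrightarrow y_2$, and it allows every real value of the coefficient. In $\mathcal G^*$, the identified set of the corresponding arrow is a bounded open interval for almost all parameters.

## 7 DISCUSSION

The idea of moving latent coefficients onto arrows between observed variables can be carried out without loss. Substituting scaling indicators does not achieve this, even with a perfect ADMG criterion and the best choice of pure indicators. A linear number of additional nodes does, and it removes feedback loops as well. Any complete identification method for single arrows of ADMGs therefore also covers factor models with arbitrary loading patterns, measurement error models and non-recursive systems.

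The result is a reduction between problems. We do not claim that the known polynomial-time sufficient criteria succeed on $\mathcal G^*$, which is dense and has many nuisance parameters. Its nodes are formal variables and require no new measurements. Our results concern covariances only, and they do not cover equality constraints between parameters. It remains open whether a lossless transformation can also guarantee that instrumental sets succeed whenever the MIIV approach does.

## A Proofs

### A.1 Proof of Theorem 1

It is NP-complete to decide whether a simple graph has a cut with at least $k$ edges (Garey et al., 1976). Let the graph have $a$ vertices and $b$ edges, where $1\le k\le b$. Add $k$ isolated vertices, so that there are $m=a+k$ vertices. Let $q=m^{\lceil1/\varepsilon\rceil}$.

**Construction.** The model has the following variables and arrows, and no others.

- There are latent variables $l_1,\dots,l_m$, all spouses of each other. Each $l_i$ has two pure indicators $u_i^0,u_i^1$.
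- There are $q$ observed outcomes. Each is a child of all latent variables and a spouse of all indicators and all other outcomes.
- There are $a+2b$ observed *candidates*, each a spouse of all latent variables. Of these, $a$ have no other spouses. For each edge $\{i,j\}$ there are two more, $v_{ij}$ and $v_{ji}$, where $v_{ij}$ is also a spouse of $u_i^0$ and $u_j^1$.

A choice of scaling indicators is a vector $x\in\{0,1\}^m$, with $s_i=u_i^{x_i}$. There are $m$ free loadings and $mq$ outcome coefficients. Hence $N=m(q+1)$ and $m\le N^\varepsilon$.

**All coefficients are rationally identified.** The loading of an indicator $u$ of $l_i$ is $\Gamma[u,s_j]/\Gamma[s_i,s_j]$, for any $j\neq i$. This is also the instrumental variable formula after L2O, with instrument $s_j$.

For every candidate $v$ and every $i$, some indicator $u$ of $l_i$ is not a spouse of $v$. Dividing $\Gamma[v,u]$ by the loading of $u$ gives $\operatorname{Cov}(v,l_i)$. For an outcome $y$,
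$$\Gamma[v,y]=\sum_i\operatorname{Cov}(v,l_i)\,\beta_{l_iy}.$$
The matrix of this system has $a+2b\ge m$ rows, and its entries are distinct free parameters. It therefore has full column rank generically.

**Counting instruments.** Call a candidate *valid* if it is not a spouse of any $s_i$. The candidate $v_{ij}$ is valid exactly when $x_i=1$ and $x_j=0$. So the number of valid candidates is $a$ plus the size of the cut $x$.

**Some cut has at least $k$ edges.** For this cut, take $m$ valid candidates. They are uncorrelated with the composite error $\epsilon_y-\sum_i\beta_{l_iy}\epsilon_{s_i}$ of each outcome. Their covariance matrix with $s_1,\dots,s_m$ is generically invertible, and their own covariance matrix is positive definite. These conditions are equivalent to the instrumental set criterion (Ankan et al., 2023, Theorem 3). Together with the formula for the loadings, this gives case 1.

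**Every cut has fewer than $k$ edges.** Fix $x$, an outcome $y$ and a nonempty set $S$ of transformed parents. The only directed arrows of the L2O graph are $s_i\to y$ for $i\in S$.

Let $C$ be the set of other nodes that are not spouses of $y$ in this graph. If L2O is partial, an untransformed latent parent makes every candidate a spouse of $y$, so $C$ is empty. If L2O is full, $C$ consists of the valid candidates. In both cases $|C|<|S|$.

In the L2O graph, every candidate is a spouse of every $s_i$, through $l_i$. Thus the covariance matrix between $C$ and $(s_i)_{i\in S}$ has distinct free parameters as entries. It has fewer rows than columns, so generically its kernel contains a vector $\gamma$ with no zero coordinate.

For any real $t$, add $t\gamma$ to the coefficients of $y$ and subtract $t\sum_i\gamma_is_i$ from its error. The observed variables are unchanged. The new error is uncorrelated with $C$, and the error covariance matrix remains positive definite. Hence every coefficient of $y$ has identified set $\mathbb R$. Only the $m$ loadings remain, which gives case 2.

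The construction takes polynomial time for fixed $\varepsilon$, and both answers to the cut problem occur for arbitrarily large graphs. ∎

### A.2 Eliminating the Core

A parameter of $\mathcal G^*$ contains three matrices that matter to us:

- the error covariance matrix $M$ of the core;
- the matrix $U$ of error covariances between core and probes, with a column $u_p$ for each probe $p$;
- the matrix $\Lambda=(\lambda_{ij})$, which is zero off the free arrows.

Any triple $(M,U,\Lambda)$ with the zero patterns of Definition 1 and with $M$ positive definite is a *configuration*. Let $L$ be the identity matrix on the probes, modified by $L[W,Z]=-\Lambda$. The configuration *fits* $\Sigma^*$ if
$$(L^TTL)[p,q]=u_p^TM^{-1}u_q\qquad\text{for every exposed pair }p,q.\tag{5}$$
A *rescaling* replaces $(M,U)$ by $(DMD,DU)$ for an invertible diagonal matrix $D$. It does not affect (5).

**Lemma 1.** *Let $\Sigma^*$ be positive definite. The configuration of every parameter in its fiber fits $\Sigma^*$. Conversely, every configuration that fits $\Sigma^*$ can be rescaled and extended to a parameter in the fiber.*

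*Proof.* Let $\Omega$ be the error covariance matrix of the probes. The core variables and the core errors span the same linear space. Partialling this space out of the probe equations gives
$$-L^TTL=\Omega-U^TM^{-1}U.\tag{6}$$
Since $\Omega$ vanishes on exposed pairs, (5) follows.

For the converse, rescale so that $M$ has the same leading principal minors as the core block of $\Sigma^*$. These two matrices then factor as $L_1\Delta L_1^T$ and $L_2\Delta L_2^T$, respectively, with $L_1,L_2$ unit lower triangular and the same diagonal $\Delta$. All forward arrows in the core are present. We can therefore choose their coefficient matrix $B_{\rm core}$ so that $(I-B_{\rm core})^T=L_1L_2^{-1}$. This reproduces the core block of $\Sigma^*$.

Define $\Omega$ by (6). It has the required zeros by (5). The full error covariance matrix is positive definite, because $M$ and its Schur complement $-L^TTL$ are positive definite. The partial covariance matrix of the probes given the core is now $-T$.

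Finally, all arrows from the core to the probes are free. Choose them to reproduce the regression of the probes on the core. The core block, this regression and the partial covariance matrix together determine $\Sigma^*$. ∎

### A.3 From the Transformed Model to the Original Model

Let $I_O$ consist of the columns of the $n\times n$ identity matrix indexed by $O$. A *presentation* of a regular matrix $\Sigma^*$ consists of $n\times n$ matrices $\Sigma_0,K,\bar{\mathbf P}_1,\bar{\mathbf P}_2,\mathbf Q_1,\mathbf Q_2$, with $\Sigma_0$ and $K$ positive definite, such that
$$\begin{aligned}
T[Q_1,Q_2]&=\mathbf Q_1^TK\mathbf Q_2, & T[Q_k,P_k]&=-\mathbf Q_k^TK\bar{\mathbf P}_k,\\
T[P_1,P_2]&=\bar{\mathbf P}_1^T(\Sigma_0+K)\bar{\mathbf P}_2,\qquad & T[Q_k,W_O]&=\mathbf Q_k^TKI_O .
\end{aligned}\tag{7}$$
Regularity makes $\bar{\mathbf P}_k$ and $\mathbf Q_k$ invertible. Substitution gives $V_k=-\bar{\mathbf P}_k^{-1}I_O$, and the bracket in (2) becomes $\bar{\mathbf P}_1^T\Sigma_0\bar{\mathbf P}_2$. Hence every presentation satisfies
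$$\widehat\Gamma=\Sigma_0[O,O].\tag{8}$$

**Lemma 2.** *A configuration that fits a regular $\Sigma^*$ determines a parameter $\theta\in\Theta$ by rational formulas. These formulas are invariant under rescaling and do not involve $M[H,H]$. Moreover:*

1. *Equation (4) holds, and $Y_{ij}=0$ unless $i=j$ or $i\to j$.*
2. *The matrix $\Sigma^*$ has a presentation with $\Sigma_0=\Sigma(\theta)$.*

*Proof.* **Removing $F$.** The block $M[F,F]$ is diagonal. Write $d_j=M[f_j,f_j]$ and $m_j=M[e_j,f_j]$. The Schur complement of this block, indexed by $E\cup H$, is the positive definite matrix
$$M_0=\begin{pmatrix}\tilde\Phi&\tilde A^T\\ \tilde A&J\end{pmatrix},\qquad \tilde A_{ij}=-M[h_i,f_j]\,m_j/d_j .$$
The matrix $\tilde\Phi$ differs from $M[E,E]$ only on the diagonal. So $\tilde\Phi$ and $\tilde A$ have the zero patterns required of $\Phi$ and $A$. Only $J$ involves $M[H,H]$.

For a core vector $u$, put
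$$\bar u=u[E\cup H]-M[E\cup H,F]\,M[F,F]^{-1}u[F].$$
If $r[F]=0$, block inversion gives $r^TM^{-1}u=\bar r^TM_0^{-1}\bar u$. This applies to every exposed pair, because only probes in $Z$ have spouses in $F$.

Collect the vectors $\bar u_p$ by group, with the $E$-coordinates on top. They have the form
$$P_k:\begin{pmatrix}\mathbf P_k\\0\end{pmatrix},\qquad Q_k:\begin{pmatrix}0\\ \mathbf Q_k\end{pmatrix},\qquad W:\begin{pmatrix}0\\ D_c\end{pmatrix},\qquad Z:\begin{pmatrix}\mathbf Z_E\\ \mathbf Z_H\end{pmatrix},\qquad R:\ \mathbf R .$$
With $K=(J-\tilde A\tilde\Phi^{-1}\tilde A^T)^{-1}$, a second block inversion gives
$$\begin{pmatrix}p\\ q\end{pmatrix}^{T}M_0^{-1}\begin{pmatrix}p'\\ q'\end{pmatrix}
=p^T\tilde\Phi^{-1}p'+(q-\tilde A\tilde\Phi^{-1}p)^TK(q'-\tilde A\tilde\Phi^{-1}p').\tag{9}$$

For exposed pairs not involving $Z$, the left side of (5) is simply $T[p,q]$. In particular,
$$T[Q_k,P_k]=-\mathbf Q_k^TK\tilde A\tilde\Phi^{-1}\mathbf P_k.$$
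By regularity, $\tilde A$ is invertible, so every $m_j$ is nonzero. It follows that $\mathbf Z_H=\tilde AD_\tau$, where $\tau_j=U[f_j,z_j]/m_j$.

**The pairs involving $R$.** For these pairs, (5) is equivalent to
$$T[R,P_1\cup W]=\mathbf R^TM_0^{-1}\begin{pmatrix}\mathbf P_1&0\\0&D_c\end{pmatrix},\qquad
T[R,Z]=\mathbf R^TM_0^{-1}\begin{pmatrix}\mathbf Z_E\\ \tilde AD_\tau+D_c\Lambda\end{pmatrix}.\tag{10}$$
Regularity makes $\mathbf R$ and $D_c$ invertible. By (1),
$$Y=\Lambda+D_c^{-1}\tilde AD_\tau.\tag{11}$$
This gives the claimed zeros of $Y$. It also shows that $\tilde A_{jj}$ and $\tau_j$ are nonzero, and that $Y$ and $\kappa$ do not depend on $J$.

**Defining $\theta$.** Put $\alpha_i=\kappa_ic_i$ and $\rho_j=\alpha_j/\tilde A_{jj}$, and define
$$A=D_\alpha^{-1}\tilde AD_\rho,\qquad \Phi=D_\rho\tilde\Phi D_\rho,\qquad B=I-A.\tag{12}$$
Rescaling $h_i$ multiplies row $i$ of $\tilde A$ and $\alpha_i$ by the same factor. Rescaling $e_j$ is cancelled by $\rho_j$, and rescaling $F$ has no effect. Hence (12) is invariant under rescaling.

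The matrix $A$ is invertible with unit diagonal, $\Phi$ is positive definite, and both have the required zeros. For $i\ne j$, equation (11) gives
$$\beta_{ij}=-\frac{\alpha_j\tilde A_{ij}}{\alpha_i\tilde A_{jj}}=\frac{\kappa_j}{\kappa_i}\cdot\frac{\lambda_{ij}-Y_{ij}}{Y_{jj}} .$$
On a fixed arrow, $\lambda_{ij}=0$ and (3) gives $\beta_{ij}=1$. So $\theta=(B,\Phi)$ lies in $\Theta$. On a free arrow, the same equation is (4).

**The presentation.** Rescale $h_i$ by $1/\alpha_i$ and $e_j$ by $\rho_j$. Then $\tilde A=A$, $\tilde\Phi=\Phi$ and $c_i=1/\kappa_i$, which equals 1 for $i\in O$. Set $\bar{\mathbf P}_k=A\Phi^{-1}\mathbf P_k$. Since
$$\mathbf P_1^T\Phi^{-1}\mathbf P_2=\bar{\mathbf P}_1^T\,\Sigma(\theta)\,\bar{\mathbf P}_2,$$
equation (9) turns the remaining conditions of (5) into exactly (7), with $\Sigma_0=\Sigma(\theta)$. ∎

For a regular parameter $\xi$, we define $\pi(\xi)$ by applying (12) to its configuration.

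### A.4 From the Original Model to the Transformed Model

**Lemma 3.** *Let $\Sigma^*$ be regular and have a presentation. Suppose that $Y_{ij}=0$ unless $i=j$ or $i\to j$. Then every $\theta\in\Theta$ with $\Gamma(\theta)=\widehat\Gamma$ equals $\pi(\xi)$ for some $\xi$ in the fiber of $\Sigma^*$.*

*Proof.* **Changing the presentation.** By (8), the bilinear forms $\Sigma_0$ and $\Sigma(\theta)$ agree on the column space of $I_O$. For each form, choose an orthonormal basis of the orthogonal complement of this space. Let $g$ fix the columns of $I_O$ and map the first basis to the second, as in Witt's theorem. Then
$$gI_O=I_O,\qquad g^T\Sigma(\theta)g=\Sigma_0 .$$
Make the replacement
$$(\Sigma_0,\ K,\ \bar{\mathbf P}_k,\ \mathbf Q_k)\ \longmapsto\ (\Sigma(\theta),\ g^{-T}Kg^{-1},\ g\bar{\mathbf P}_k,\ g\mathbf Q_k).$$
It leaves all right sides of (7) unchanged. We may thus assume that $\Sigma_0=\Sigma(\theta)$.

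**The core.** Take $A$ and $\Phi$ from $\theta$, and put $J=K^{-1}+A\Phi^{-1}A^T$. In the order $F,E,H$, let
$$M=\begin{pmatrix}I&I&-A^T\\ I&\Phi+I&0\\ -A&0&J+AA^T\end{pmatrix},\qquad\text{so that}\qquad M_0=\begin{pmatrix}\Phi&A^T\\ A&J\end{pmatrix}.$$
The matrix $M$ has the required zeros. Its successive block pivots are $I$, $\Phi$ and $K^{-1}$, so it is positive definite.

**The probes.** Keep $\mathbf Q_k$ from the presentation, and set
$$\mathbf P_k=\Phi A^{-1}\bar{\mathbf P}_k,\qquad c_i=1/\kappa_i,\qquad \tau_j=Y_{jj}/\kappa_j,\qquad \Lambda=Y-D_c^{-1}AD_\tau .$$
The diagonal of $\Lambda$ vanishes. On a fixed arrow its entry is $Y_{ij}+\kappa_iY_{jj}/\kappa_j$, which vanishes by (3). With the assumption on $Y$, this shows that $\Lambda$ is supported on the free arrows.

Put $U[F,Z]=D_\tau$ and $U[E,Z]=\mathbf P_1Y_0+D_\tau$. Then $\mathbf Z_E=\mathbf P_1Y_0$ and $\mathbf Z_H=AD_\tau$.

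The matrix $\mathbf R$ is unconstrained, and $\mathbf P_1$ and $D_c$ are invertible. So we can solve the first equation of (10) for $\mathbf R$. The second equation then follows from (1). The other exposed pairs satisfy (5) by (7) and (9).

We have built a configuration that fits $\Sigma^*$. For it, all $\alpha_i$ and $\rho_j$ equal 1, so (12) returns $\theta$. Lemma 1 and invariance under rescaling complete the proof. ∎

### A.5 Proof of Theorem 2

Statement 1 follows from Lemmas 1 and 2 and equation (8). It implies that $\pi$ maps the fiber of $\Sigma^*(\xi)$ into the fiber of $\widehat\Gamma$. By Lemma 2, the matrix $\Sigma^*(\xi)$ satisfies the assumptions of Lemma 3. So the map between the fibers is onto, which is statement 2.

For statement 3, let $\Sigma_0$ be block diagonal, equal to $\Gamma$ on $O$ and to the identity on the latent nodes. Let $B_{\rm fix}$ have ones on the fixed arrows and zeros elsewhere. Define $T$ on the exposed pairs by (7), with $K=\bar{\mathbf P}_k=\mathbf Q_k=I$, and by
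$$T[R,P_1\cup W]=I,\qquad T[R,Z]=\begin{pmatrix}0\\ I-B_{\rm fix}\end{pmatrix}.$$
Complete $T$ symmetrically, with all other off-diagonal entries zero. Choose its diagonal so that $-T$ is positive definite, for instance by diagonal dominance.

Let $\Sigma^*$ be block diagonal, with the identity on the core and $-T$ on the probes. It is regular, with $Y=I-B_{\rm fix}$, all $\kappa_i=1$ and $\widehat\Gamma=\Gamma$. Equation (4) now reads $\lambda_{ij}=\beta_{ij}$. Statement 1 gives one inclusion between the identified sets, and Lemma 3 gives the other.

Applying Lemma 3 to this construction with $\Gamma=\Gamma(\theta)$ shows that $\pi$ is onto $\Theta$. In particular, regular parameters exist. Regularity is the nonvanishing of finitely many rational functions of $\xi$, so it holds on an open set of full measure. ∎

### A.6 Proof of Theorem 3

**Generic and finite identification.** Let $\mathcal B\subseteq\Theta$ be the set on which the identified set of $\beta_{ij}$ has more than one point, or infinitely many points, respectively. It is semialgebraic by the Tarski–Seidenberg theorem. For the second case, note that a semialgebraic subset of the line is infinite exactly when it contains an interval. By Theorem 2, the corresponding set of regular parameters for $\lambda_{ij}$ is $\pi^{-1}(\mathcal B)$.

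If $\mathcal B$ has measure zero, some nonzero polynomial $\psi$ vanishes on it. Since $\pi$ is onto, $\psi\circ\pi$ is a nonzero rational function. Hence $\pi^{-1}(\mathcal B)$ has measure zero.

Otherwise $\mathcal B$ contains a nonempty open set. So does $\pi^{-1}(\mathcal B)$, because $\pi$ is continuous and onto.

**Rational identification.** A rational formula for $\beta_{ij}$ gives one for $\lambda_{ij}$ through (2) and (4). Its denominator does not vanish identically, because $\pi$ is onto.

Conversely, suppose that
$$q(\Sigma^*(\xi))\,\lambda_{ij}(\xi)=p(\Sigma^*(\xi))\tag{13}$$
for polynomials $p,q$ over $\mathbb Q$, where $q(\Sigma^*(\xi))$ is not identically zero. As $\mathcal G^*$ is acyclic, (13) is a polynomial identity in $\xi$. It therefore holds for all complex parameters. Assume for a contradiction that $\beta_{ij}$ is not rationally identified.

Choose a complex parameter $\xi$ whose coordinates are algebraically independent over $\mathbb Q$. The rational identities of Lemma 2 hold at $\xi$. The free coordinates of $\theta=\pi(\xi)$ are algebraically independent too, since $\pi$ is onto an open set.

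By assumption, $\beta_{ij}$ does not lie in the field $\mathbb Q(\Gamma(\theta))$. Some embedding of $\mathbb Q(\theta)$ into $\mathbb C$ therefore fixes this field and moves $\beta_{ij}$: send $\beta_{ij}$ to a different conjugate, or to a different transcendental, and extend. The image $\theta'$ of $\theta$ has algebraically independent free coordinates, and it satisfies
$$\Gamma(\theta')=\Gamma(\theta),\qquad \beta'_{ij}\neq\beta_{ij}.$$

We repeat the constructions of Lemmas 3 and 1 over $\mathbb C$, for $\theta'$ and $\Sigma^*(\xi)$. The resulting parameter need not be positive definite, so only two steps require a check.

First, the matrix $g$ exists. The forms $\Sigma(\theta)$, $\Sigma(\theta')$ and their common block $\Gamma(\theta)$ are nondegenerate, so both orthogonal complements have orthonormal bases over $\mathbb C$.

Second, Lemma 1 needs nonzero leading principal minors of the core block of $\Sigma^*(\xi)$ and of the new matrix $M$. For the former, this follows from algebraic independence. The latter has block pivots $I$, $\Phi'$ and $gK^{-1}g^T$, where $K$ comes from the presentation at $\xi$. The leading principal minors of $\Phi'$ are nonzero by algebraic independence.

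For the last pivot, recall that $\theta$ does not depend on the block $M[H,H]$ of $\xi$. After fixing $\theta'$ and $g$, choose this block anew. Take its entries algebraically independent over the field generated by $\theta'$, $g$ and the other coordinates of $\xi$. The coordinates of $\xi$ remain algebraically independent over $\mathbb Q$. Now $K^{-1}$, and hence $gK^{-1}g^T$, is a generic symmetric matrix over that field, so its leading principal minors are nonzero.

We obtain a complex parameter $\xi'$ with $\Sigma^*(\xi')=\Sigma^*(\xi)$. By (4), $\lambda_{ij}(\xi')\ne\lambda_{ij}(\xi)$. Since $q(\Sigma^*(\xi))\neq0$, this contradicts (13). ∎
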